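# Implicit Bias of Next-token Prediction under Token Sampling: Sharp Thresholds for SGD and a Fisher-weighted Margin for AdaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Thrampoulidis (2024) proved that gradient descent (GD) on the linear next-token prediction (NTP) objective converges in direction to a max-margin decoder $W^{\rm mm}$. That theorem needs full gradients, a small step size and two conditions on the data. We remove these requirements and treat training on individual tokens, where gradient noise persists even at the optimum. Our main result is a deterministic bound on the distance from the iterates to the ray spanned by $W^{\rm mm}$, valid for every dataset, data order and step-size schedule. It yields a necessary and sufficient step-size condition for token-level SGD to keep the max-margin bias, a sharp condition on the data order, and the exact almost-sure rate $\log\log k/\log k$ at every constant step size. Adaptive methods behave differently: token noise makes AdaGrad maximize the NTP-margin in an explicit norm determined by the Fisher information.

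## 1 Introduction

In NTP, one context can be followed by several tokens, while most of the vocabulary never follows it. Thrampoulidis [1] showed how this structure governs the training of a linear decoder. Assume the data are *NTP$_{\mathcal H}$-compatible* and *NTP-separable*, and run GD with a small constant step size. Theorem 2 of [1] then states that

$$
W_k/\|W_k\|\to W^{\rm mm}/\|W^{\rm mm}\|,\qquad \mathcal P_{\mathcal F}(W_k)\to W^\star ,
$$

where $W^{\rm mm}$ solves a support-vector machine (SVM) problem and $W^\star$ fits the log-odds on a data subspace $\mathcal F$.

The same paper anticipates that SGD over *distinct contexts*, each carrying its whole next-token distribution, has the same limiting direction. It also points out that SGD over raw sequences is a different algorithm. Language models are trained with the latter, and its stochastic gradients do not vanish, because two continuations of one context keep pulling in opposite directions. The signal that selects $W^{\rm mm}$ has size about $1/k$, while the noise has constant size.

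We ask: *Which step sizes, data orders and optimizers preserve the NTP max-margin bias under this noise?*

**Model.** As in [1], the context embeddings are fixed and the decoder is trained. Each update may use any mixture of observed context–token pairs.

### 1.1 Contributions and Organization

**Arbitrary data.** Sec. 3 extends $\mathcal F$, $W^{\rm mm}$ and $W^\star$ to all datasets.

**Arbitrary order.** Theorem 1 in Sec. 4 bounds $\|W_k-\log(t_k)W^{\rm mm}\|$ along every trajectory, where $t_k$ is the cumulative step size. At a constant step size, revisiting every pair within $k^{o(1)}$ steps preserves the bias. No positive power of $k$ suffices.

**Implicit bias of SGD.** Theorem 2 in Sec. 5 contains the theorem of [1] and proves the anticipated extension. For token sampling, it characterizes exactly the admissible step sizes and gives matching upper and lower bounds on the rate.

**Implicit bias of adaptive methods.** Theorem 3 in Sec. 6 identifies the limiting direction of AdaGrad and related methods. Unlike $W^{\rm mm}$, it depends on the next-token probabilities as well as their supports.

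Secs. 7 and 8 discuss earlier work and limitations. Appendix A contains the proofs.

## 2 Setup

The $n$ training sequences contain $m$ distinct contexts. Context $j$ has embedding $h_j\in\mathbb R^d$, frequency $\pi_j>0$, and empirical next-token distribution $p_j$ with support $\mathcal S_j\subseteq[V]$. A *pair* is an index $i=(j,z)$ with $z\in\mathcal S_j$, and its frequency is $\mu_i=\pi_jp_{jz}$. A *triple* $(j,z,v)$ consists of a pair and a token $v\in[V]$. The data are *ambiguous* if some context has $h_j\ne0$ and $|\mathcal S_j|\ge2$.

For $W\in\mathbb R^{V\times d}$, let

$$
q_j(W)=\operatorname{softmax}(Wh_j),\qquad \ell_{jz}=-\log q_{jz},\qquad \mathrm{CE}=\sum_i\mu_i\ell_i .
$$

With $A_{jvw}=(e_v-e_w)h_j^\top$, we have

$$
\frac{q_{jw}(W)}{q_{jv}(W)}=e^{-\langle A_{jvw},W\rangle},\qquad A_{jvw}=A_{jzw}-A_{jzv},\qquad -\nabla\ell_{jz}=\sum_v q_{jv}A_{jzv}. \tag{1}
$$

Norms are Euclidean and $\overline W=W/\|W\|$. Fix $M\ge1$ bounding all $\|A_{jvw}\|$, and hence all $\|\nabla\ell_i\|$. Let $L$ be the Lipschitz constant of $\nabla\mathrm{CE}$.

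**Updates.** Given step sizes $\eta_k>0$ and probability vectors $\xi_k$ over pairs, the iteration is

$$
W_{k+1}=W_k-\eta_kG_k,\qquad G_k=\sum_i\xi_{k,i}\nabla\ell_i(W_k). \tag{2}
$$

Put $t_k=e+\sum_{l<k}\eta_l$ and $\bar\eta_k=\max_{l<k}\eta_l$.

**Sampling.** Sampling is *unbiased* if $\mathbb E[\xi_k\mid\text{past}]=\mu$. For a fixed batch size $b$, three examples are:

- *GD*, where $\xi_k=\mu$.
- *Context sampling*, where $G_k$ averages $(q_j(W_k)-p_j)h_j^\top$ over $b$ independent draws $j\sim\pi$.
- *Token sampling*, where $G_k$ averages $\nabla\ell_i(W_k)$ over $b$ independent draws $i\sim\mu$.

In almost-sure statements, the constants in $O(\cdot)$ may be random.

## 3 How is the infimum of the NTP-loss approached on arbitrary data?

We adapt the decomposition of Ji and Telgarsky [3] for binary data. Let $\mathcal C$ be the cone of all $U$ with $\langle A_{jzv},U\rangle\ge0$ for every triple.

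**Definition 1 (Closed supports and NTP-SVM).** Set

$$
\bar{\mathcal S}_j=\{v:\langle A_{jzv},U\rangle=0\ \ \forall U\in\mathcal C,\ z\in\mathcal S_j\}\supseteq\mathcal S_j,\qquad
\mathcal F=\operatorname{span}\{A_{jzv}:j\in[m],\,z\in\mathcal S_j,\,v\in\bar{\mathcal S}_j\}.
$$

Let $W^{\rm mm}$ minimize $\|W\|$ subject to

$$
W\in\mathcal F^\perp,\qquad \langle A_{jzv},W\rangle\ge1\quad\text{for all triples with } v\notin\bar{\mathcal S}_j. \tag{3}
$$

For a positive definite operator $H$, let $W_H^{\rm mm}$ minimize $\langle W,HW\rangle$ subject to (3).

Let $\bar q_j$ be $q_j$ conditioned on $\bar{\mathcal S}_j$, and put $\mathrm{CE}_{\mathcal F}=-\sum\mu_{jz}\log\bar q_{jz}$. Both depend only on the projection $\mathcal P_{\mathcal F}(W)$.

**Lemma 1.** For every dataset, the following hold.

(a) The constraints (3) are feasible.

(b) If $U\notin\mathcal F^\perp$, some triple has $\langle A_{jzv},U\rangle<0$ and $\langle A_{jzv},W^{\rm mm}\rangle=0$.

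(c) If $U\in\mathcal F^\perp$ and $\langle U,W^{\rm mm}\rangle<0$, some triple has $\langle A_{jzv},U\rangle<0$ and $\langle A_{jzv},W^{\rm mm}\rangle=1$.

(d) $\mathrm{CE}_{\mathcal F}$ has a unique minimizer $W^\star$ on $\mathcal F$, with value $\mathrm{CE}^\star:=\inf\mathrm{CE}$. With $q_j^\star=\bar q_j(W^\star)$, there is a constant $C$ such that, for all $W$,

$$
\min\{1,\|\mathcal P_{\mathcal F}(W)-W^\star\|\}+\max_j\|q_j(W)-q_j^\star\|\le C\|\nabla\mathrm{CE}(W)\|. \tag{4}
$$

Along any sequence, $\nabla\mathrm{CE}\to0$ if and only if $\mathrm{CE}\to\mathrm{CE}^\star$.

NTP-separability in [1] is the case $\bar{\mathcal S}_j=\mathcal S_j$ for all $j$. Compatibility asks that some $W$ satisfy $\langle A_{jzz'},W\rangle=\log(p_{jz}/p_{jz'})$ for all $j$ and all $z,z'\in\mathcal S_j$. When both hold, $q_j^\star=p_j$, and our $\mathcal F,W^{\rm mm},W^\star$ are those of [1].

## 4 Arbitrary data order

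The order of the data enters through a single number.

**Definition 2 (Cover time).** A number $g\ge1$ is a *cover time up to step $K$* if

$$
\sum_{k\le r<l}\eta_r\xi_{r,i}\ge\frac{t_l-t_k}{g}-1\qquad\text{for all pairs } i \text{ and all } 0\le k<l\le K. \tag{5}
$$

This does not require pairs to appear with their correct frequencies.

**Theorem 1 (Pathwise implicit bias).** There is a constant $C$, depending only on the embeddings and supports, with the following property. Let $W_0,\dots,W_K$ be any matrices, let the $\eta_k,\xi_k$ have cover time $g$, and define $G_k$ as in (2). Put

$$
Z_k=-\sum_{l<k}\eta_lG_l,\qquad B=\max_{k\le K}\|W_k-Z_k\|.
$$

Then

$$
\big\|W_K-\log(t_K)\,W^{\rm mm}\big\|\le C\big(1+B+\bar\eta_K+\log g+\log\log t_K\big). \tag{6}
$$

For positive definite $H$, the same holds with $Z_k=-H^{-1}\sum_{l<k}\eta_lG_l$ and $W_H^{\rm mm}$. The constant then also depends on $H$.

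For iteration (2), $B=\|W_0\|$. The steps and batches may be chosen by an adversary who observes the iterates.

Momentum is covered too. Suppose $W_{k+1}=W_k+\beta(W_k-W_{k-1})-(1-\beta)\eta_kG_k$, with $W_{-1}=W_0$ and $0\le\beta<1$. Summing gives $W_k-Z_k=W_0-\frac{\beta}{1-\beta}(W_k-W_{k-1})$, so $B\le\|W_0\|+\frac{\beta}{1-\beta}M\bar\eta_K$.

*Proof sketch (App. A.3 for details).* Suppose the residual $Z_k-\log(t_k)W^{\rm mm}$ becomes large. A geometric lemma gives a direction $U$ and an interval over which the residual advances along $U$. Throughout that interval, every strict logit comparison made by $U$ also holds for the residual, with a large gap. Gradient terms that push along $U$ are therefore exponentially small. Lemma 1 supplies a pair that pushes back, and (5) ensures that this pair is used often enough to prevent the advance. ∎

Now take a constant step size and one pair per step. Let $N_k$ be the least $N$ such that any $N$ consecutive steps among the first $k$ contain every pair.

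**Corollary 1 (Threshold for the data order).** The iterates (2) satisfy

$$
W_k=\log(k)\,W^{\rm mm}+O(\log N_k+\log\log k).
$$

Hence $\overline{W_k}\to\overline{W^{\rm mm}}$ if $W^{\rm mm}\ne0$ and $N_k=k^{o(1)}$.

Conversely, fix any ambiguous dataset with $W^{\rm mm}\neq0$ and any $\nu\in(0,1)$. There is an order with $N_k=O(k^\nu)$ and limiting pair frequencies $\mu$ for which $\overline{W_k}\not\to\overline{W^{\rm mm}}$.

In particular, every reshuffling scheme preserves the bias at every constant step size, since it has $N_k\le2n$.

## 5 Stochastic Gradient Descent

**Theorem 2 (Implicit bias of SGD).** Run (2) on any dataset, from any $W_0$, with unbiased sampling and deterministic step sizes satisfying $\sum_k\eta_k=\infty$. The following hold almost surely.

**(i) Divergent component.**

$$
W_k=\log(t_k)\,W^{\rm mm}+O(\bar\eta_k+\log\log t_k).
$$

**(ii) Sharpness.** Suppose tokens are sampled, the data are ambiguous and $W^{\rm mm}\ne0$. Then

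$$
\overline{W_k}\to\overline{W^{\rm mm}}\quad\Longleftrightarrow\quad\bar\eta_k=o(\log t_k).
$$

If the step size is constant, then

$$
0<\limsup_{k\to\infty}\frac{\log k}{\log\log k}\,\big\|\overline{W_k}-\overline{W^{\rm mm}}\big\|<\infty,\qquad
0<\limsup_{k\to\infty}\frac{\|\mathcal P_{\mathcal F}(W_k)\|}{\log\log k}<\infty .
$$

**(iii) Finite component.** We have $\mathrm{CE}(W_k)\to\mathrm{CE}^\star$ and $\mathcal P_{\mathcal F}(W_k)\to W^\star$ in each of these cases:

- any unbiased sampling with $\eta_k\log k\to0$;
- GD with constant $\eta<2/L$;
- context sampling with sufficiently small constant $\eta$, on compatible and separable data.

Parts (i) and (iii) recover Theorem 2 of [1], with a rate and without its two data assumptions. For $\eta_k=\eta(k+1)^{-\alpha}$ with $0<\alpha\le1$, they extend both of its conclusions to token sampling.

At a constant step size, the two conclusions separate: the direction converges, but the component in $\mathcal F$ is unbounded. Part (ii) and Corollary 1 also show that none of the last three terms in (6) can be dropped.

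## 6 Adaptive methods

Consider token sampling with $\eta_k=\eta(k+1)^{-\alpha}$, where $\eta>0$ and $0<\alpha<1$. For $0\le\beta<1$ and $\bar G_{-1}=0$, let

$$
\bar G_k=\beta\bar G_{k-1}+(1-\beta)G_k,\qquad W_{k+1}=W_k-\eta_kH_k^{-1}\bar G_k. \tag{7}
$$

The positive definite operator $H_k$ is determined by the batches up to step $k$. We assume that, almost surely,

$$
H_k=\Psi(\Sigma_k)+O(1/k),\qquad \Sigma_k=\frac1k\sum_{l<k}G_l\otimes G_l. \tag{8}
$$

Here $\Psi$ is a Lipschitz map from $\{0\preceq\Sigma\preceq M^2I\}$ to positive definite operators. Since $\Sigma_{k+1}-\Sigma_k=O(1/k)$, the preconditioner may use the current gradient.

The choice $\Psi(\Sigma)=(\operatorname{diag}\Sigma+\epsilon I)^{1/2}$ gives Adam with uniformly averaged second moments [15]. Shampoo [16] with averaged, damped factors is another example. Define

$$
\Sigma^\star=\frac1b\sum_{(j,z)}\mu_{jz}\,\big[(q_j^\star-e_z)h_j^\top\big]\otimes\big[(q_j^\star-e_z)h_j^\top\big].
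$$

For compatible and separable data, $b\Sigma^\star$ is the limiting Fisher information of the model.

**Theorem 3 (Implicit bias of adaptive methods).** Let $H=\Psi(\Sigma^\star)$. For every dataset and initialization, the iterates (7)–(8) satisfy, almost surely,

$$
W_k=(1-\alpha)\log(k)\,W_H^{\rm mm}+O(\log\log k),\qquad \mathcal P_{\mathcal F}(W_k)\to W^\star .
$$

Standard AdaGrad [14] is the entrywise update $W_{k+1}=W_k-\eta G_k/(\epsilon+\sum_{l\le k}G_l^2)^{1/2}$, with $\epsilon>0$.

**Corollary 2 (AdaGrad).** Assume compatible and separable data, and suppose

$$
s_{vc}:=\sum_j\pi_j\,p_{jv}(1-p_{jv})\,h_{jc}^2>0\qquad\text{for all } v\in[V],\ c\in[d].
$$

Under token sampling, AdaGrad almost surely satisfies $W_k=\frac12\log(k)\,W^{\rm ada}+O(\log\log k)$, where

$$
W^{\rm ada}=\arg\min\Big\{\sum_{v,c}\sqrt{s_{vc}}\,W_{vc}^2\ :\ W\text{ satisfies (3)}\Big\}.
$$

This limit does not depend on $W_0$, $\eta$, $\epsilon$, $b$ or the sampled path.

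**Example.** Take two equally frequent contexts with embeddings $h$ and $-h$, where $h$ has no zero entry. Give them the distributions $(p,1-p,0,0)$ and $(0,0,p',1-p')$, with $p,p'\in(0,1)$. Put $u=\sqrt{p(1-p)}$ and $u'=\sqrt{p'(1-p')}$.

In terms of $x=Wh$, the constraints are $x_1=x_2\ge x_3+1=x_4+1$. Minimizing first over each row for fixed $x$, and then over $x$, gives

$$
W^{\rm mm}\propto(1,1,-1,-1)^\top h^\top,\qquad W^{\rm ada}\propto(u',u',-u,-u)^\top\operatorname{sign}(h)^\top .
$$

Their cosine is at most $\|h\|_1/(\sqrt d\,\|h\|)$. So SGD and AdaGrad can have nearly orthogonal limiting directions.

## 7 Related work

The framework and the NTP-SVM are due to [1]. Soudry et al. [2] established logarithmic growth along the max-margin vector for GD on separable one-hot data, and our residual is modeled on theirs. Ji and Telgarsky [3] treat arbitrary binary data. For GD with steps $(k+1)^{-1/2}$, they bound the *squared* directional error by $O(\log\log k/\log k)$. Theorem 2 gives that order for the error itself.

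The closest stochastic result is that of Nacson et al. [4]. For small constant steps and almost every separable binary dataset, they obtain a bounded residual, with or without replacement. Theorem 2(ii) shows that the residual is unbounded on ambiguous data. Large steps have been analyzed for GD [5] and for multiclass SGD [6], both under one-hot separability, which excludes ambiguous contexts.

On separable data, full-batch AdaGrad maximizes a weighted margin whose weights depend on the initialization and step size [7]. Full-batch Adam has an $\ell_\infty$ bias [8], which per-sample updates can change [9]. In Corollary 2, persistent noise determines the weights in closed form. Square roots of diagonal curvature also appear in the analysis of Adam with label noise near a manifold of finite minimizers [10].

Our key lemma is inspired by the perceptron boundedness theorem [11, 12]. Its proof uses a convex body adapted to a hyperplane arrangement, an idea from the study of successive projections [13]. Lemma 3 is a standard type of stochastic-approximation argument. The use of strong growth for context sampling was suggested in [1].

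## 8 Conclusion, limitations and future work

The NTP max-margin bias survives persistent token noise, up to sharp limits on step size and data order. Adaptive preconditioning changes the norm in which the margin is maximized. Three questions remain open here.

- **Constants.** Our constant in (6) depends on the geometry of the data and is at least exponential in the dimension. Useful finite-time bounds would require a better dependence.
- **Fixed second-moment memory.** Condition (8) does not cover Adam with constant $\beta_2$.
- **Trainable embeddings.** The proof uses a fixed finite family of logit differences.

## A Proofs

Write $\omega=\|W^{\rm mm}\|$, $\mu_{\min}=\min_i\mu_i$ and $\gamma_k=\|\nabla\mathrm{CE}(W_k)\|$.

### A.1 Auxiliary Lemmata

**Proof of Lemma 1.** (a) Every element of $\mathcal C$ gives equal logits to the tokens of $\mathcal S_j$. So for each $j$ and $v\notin\bar{\mathcal S}_j$, some $U\in\mathcal C$ has $\langle A_{jzv},U\rangle>0$ for all $z\in\mathcal S_j$. Since $\mathcal C\subseteq\mathcal F^\perp$, a large multiple of the sum of these matrices satisfies (3).

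(b) Otherwise $U+sW^{\rm mm}\in\mathcal C\subseteq\mathcal F^\perp$ for large $s$, which forces $U\in\mathcal F^\perp$.

(c) Otherwise $W^{\rm mm}+sU$ is feasible and has smaller norm for small $s>0$.

(d) For $v\in\bar{\mathcal S}_j$, we have $-\log\bar q_{jz}(W)\ge\max\{0,-\langle A_{jzv},W\rangle\}$. By (b) and compactness of the unit sphere, $\mathrm{CE}_{\mathcal F}$ is coercive on $\mathcal F$. Its second derivative in direction $U$ is $\sum_j\pi_j\operatorname{Var}_{v\sim\bar q_j}(e_v^\top Uh_j)$, which vanishes only for $U\in\mathcal F^\perp$. So $W^\star$ exists and is unique.

Its value is $\mathrm{CE}^\star$, because $\mathrm{CE}\ge\mathrm{CE}_{\mathcal F}$ and $\mathrm{CE}(W^\star+sW^{\rm mm})\to\mathrm{CE}_{\mathcal F}(W^\star)$ as $s\to\infty$.

Strong convexity on the unit ball around $W^\star$ in $\mathcal F$, together with convexity along rays, gives

$$
\|\nabla\mathrm{CE}_{\mathcal F}(W)\|\ge c\min\{1,\|\mathcal P_{\mathcal F}(W)-W^\star\|\}
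$$

for some $c>0$. By (1) and (3),

$$
\omega\|\nabla\mathrm{CE}\|\ge\langle-\nabla\mathrm{CE},W^{\rm mm}\rangle\ge\sum_j\pi_j\sum_{v\notin\bar{\mathcal S}_j}q_{jv}.
$$

Hence $\|q_j-\bar q_j\|=O(\|\nabla\mathrm{CE}\|)$. The same bound follows for $\nabla\mathrm{CE}_{\mathcal F}=\nabla\mathrm{CE}+\sum_j\pi_j(\bar q_j-q_j)h_j^\top$. As $\bar q_j$ is a bounded Lipschitz function of $\mathcal P_{\mathcal F}(W)$, we obtain (4).

If $\nabla\mathrm{CE}\to0$, then $q_{jz}\to q^\star_{jz}>0$ for every pair, so $\mathrm{CE}\to\mathrm{CE}^\star$. The converse follows from $\|\nabla\mathrm{CE}\|^2\le2L(\mathrm{CE}-\mathrm{CE}^\star)$. ∎

**Lemma 2 (Random cover times).** Assume unbiased sampling and deterministic step sizes with $t_k\to\infty$. Almost surely, there are cover times up to step $K$ of size $O((1+\bar\eta_K)\log t_K)$.

*Proof.* For an integer $T\ge3$, let $K_T$ be the last index with $t_{K_T}\le T$, and put $\lambda=1/(1+\bar\eta_{K_T})$. For $r<K_T$, convexity and $1-e^{-x}\ge x/2$ on $[0,1]$ give

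$$
\mathbb E[e^{-\lambda\eta_r\xi_{r,i}}\mid\text{past}]\le1-\mu_i(1-e^{-\lambda\eta_r})\le e^{-\lambda\mu_i\eta_r/2}.
$$

Fix a pair $i$ and an integer $s\in[3,T]$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-T^{-3}$,

$$
\sum_{K_s\le r<l}\eta_r(\mu_i/2-\xi_{r,i})\le3\lambda^{-1}\log T\qquad\text{for all } K_s\le l\le K_T.
$$

A union bound and Borel–Cantelli make this hold for all $i,s$ once $T$ is large.

For any starting index $k\le K_T$, take $s=\lceil t_k\rceil$. Then $K_s\ge k$ and $t_{K_s}-t_k\le1$. With $D=1+3\lambda^{-1}\log T$, it follows that

$$
\sum_{k\le r<l}\eta_r\xi_{r,i}\ge\mu_{\min}(t_l-t_k)/2-D\qquad(k<l\le K_T).
$$

The left side is nonnegative and $D\ge1$, so the inequality survives dividing its right side by $D$. Thus $2D/\mu_{\min}$ is a cover time. Finally, $T=\lceil t_K\rceil$ gives $K_T\ge K$ and $\bar\eta_{K_T}\le\max\{1,\bar\eta_K\}$. ∎

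**Lemma 3 (Noisy descent).** Let the step sizes be deterministic, with $\sum\eta_k=\infty$ and $\eta_k\log k\to0$. Suppose that, almost surely, $\|W_{k+1}-W_k\|=O(\eta_k)$ and some $\Phi_k=\mathrm{CE}(W_k)+o(1)$ satisfies

$$
\Phi_{k+1}\le\Phi_k-c\eta_k\gamma_k^2+\eta_k\zeta_k+O(\eta_k^2). \tag{9}
$$

Here $c>0$, and the $\zeta_k$ are martingale differences with a deterministic bound. Then, almost surely, $\mathrm{CE}(W_k)\to\mathrm{CE}^\star$, $\gamma_k\to0$ and $\mathcal P_{\mathcal F}(W_k)\to W^\star$.

*Proof.* For each rational $\tau>0$, split all sufficiently late steps into consecutive blocks with total step size in $[\tau,2\tau]$. A block starting at $k$ has $\sum\eta_r^2=o(1/\log k)$. By Azuma's inequality and Borel–Cantelli, the block sums of $\eta_r\zeta_r+O(\eta_r^2)$ tend to zero. This holds almost surely for all rational $\tau$ at once.

Fix $\varepsilon>0$. By Lemma 1(d), there is $\gamma>0$ such that $\mathrm{CE}(W_k)\ge\mathrm{CE}^\star+\varepsilon$ implies $\gamma_k\ge\gamma$. Since CE is Lipschitz, we can choose $\tau$ so that $\Phi$ varies by at most $\varepsilon$ across each late block.

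A late block starting with $\Phi\ge\mathrm{CE}^\star+3\varepsilon$ decreases $\Phi$ by at least $c\gamma^2\tau/2$. Every other late block ends with $\Phi\le\mathrm{CE}^\star+4\varepsilon$. Therefore $\limsup\Phi_k\le\mathrm{CE}^\star+5\varepsilon$. Let $\varepsilon\to0$ and apply Lemma 1(d). ∎

### A.2 Key Lemma

**Lemma 4.** For each finite set $\mathcal A\subset\mathbb R^D$ there is $\delta\in(0,1)$ with the following property. Suppose $R>0$ and

$$
\|X_0\|\le\delta R,\qquad\|X_{k+1}-X_k\|\le\delta R\ \ (k<K),\qquad\|X_K\|>R.
$$

Then there are indices $k_0<k_1\le K$ and a unit vector $U$ such that:

(a) $\langle U,X_{k_1}-X_{k_0}\rangle\ge\delta R$;

(b) every $A\in\mathcal A$ with $\langle A,U\rangle>0$ satisfies $\langle A,U\rangle\ge\delta$ and $\langle A,X_k\rangle\ge\delta R$ for all $k_0\le k<k_1$.

*Proof.* By scaling, take $R=1$. We may discard zero vectors and normalize the others, at the cost of decreasing $\delta$ at the end.

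Let $\mathcal E$ be the finite family of intersections of hyperplanes $A^\perp$ with $A\in\mathcal A$, including $\mathbb R^D$. Let $\kappa\in(0,1]$ be a lower bound for all nonzero values of $\|\mathcal P_EA\|$ with $E\in\mathcal E$ and $A\in\mathcal A$. Set

$$
\varepsilon_r=(\kappa/8)^{D+1-r}\quad(0\le r\le D),\qquad\delta=\varepsilon_0^2/4,
$$

$$
\mathcal K=\{X:\|\mathcal P_EX\|^2\le1-\varepsilon_{\operatorname{codim}E}^2\ \text{ for all }E\in\mathcal E\}.
$$

The set $\mathcal K$ contains the ball of radius $1/2$ and lies in the unit ball.

Let $k_1\ge1$ be the first index with $X_{k_1}\notin\mathcal K$. Choose a subspace $E$ whose constraint is violated. Write $\varepsilon=\varepsilon_{\operatorname{codim}E}$ and $Y_k=\mathcal P_EX_k$, so that $\|Y_{k_1}\|^2>1-\varepsilon^2$. Let $k_0<k_1$ be the last index with $\|Y_{k_0}\|^2\le1-2\varepsilon^2$. It exists because $\|X_0\|\le\delta$.

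A step from $\mathcal K$ increases $\|Y_k\|^2$ by at most $3\delta\le\varepsilon^2$. Thus, for $k_0\le k<k_1$,

$$
\|Y_k\|^2\ge1-3\varepsilon^2,\qquad\|X_k-Y_k\|\le2\varepsilon. \tag{10}
$$

Take $U=Y_{k_1}/\|Y_{k_1}\|$. Then (a) follows from

$$
\langle U,X_{k_1}-X_{k_0}\rangle\ge\sqrt{1-\varepsilon^2}-\sqrt{1-2\varepsilon^2}\ge\varepsilon^2/2 .
$$

Now suppose $\langle A,U\rangle>0$. Then $\mathcal P_EA\ne0$, so $E'=E\cap A^\perp$ belongs to $\mathcal E$ and has codimension one larger than $E$. For $k_0\le k<k_1$, the membership $X_k\in\mathcal K$ and (10) give

$$
\langle A,Y_k\rangle^2=\|\mathcal P_EA\|^2\big(\|Y_k\|^2-\|\mathcal P_{E'}X_k\|^2\big)\ge\kappa^2\Big(\frac{64}{\kappa^2}-3\Big)\varepsilon^2\ge49\varepsilon^2 .
$$

Each step changes $\langle A,Y_k\rangle$ by at most $\delta\le\varepsilon$. Its sign is therefore constant for $k_0\le k\le k_1$, and it is positive at $k_1$.

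By (10), $\langle A,X_k\rangle\ge5\varepsilon$ for $k_0\le k<k_1$. Also $\langle A,Y_{k_1}\rangle\ge6\varepsilon$ and $\|Y_{k_1}\|\le2$, so $\langle A,U\rangle\ge3\varepsilon$. This proves (b). ∎

### A.3 Proof of Theorem 1

Take $\delta$ from Lemma 4 for the symmetric set $\mathcal A=\{A_{jvw}:j\in[m],\ v,w\in[V]\}$. Put

$$
R=C_0(1+B+\bar\eta_K+\log g+\log\log t_K),\qquad Q=e^{\delta R/2},\qquad\Gamma=4g(M+\omega)/\delta .
$$

For $C_0$ large enough in terms of $\delta,M,\omega,V$,

$$
\begin{aligned}
\delta R&>\max\{\omega,\ (M+\omega)\bar\eta_K,\ 2MB,\ 2+\omega\log(1+\Gamma)\},\\
Q&\ge V\max\{\Gamma,\ M(1+\bar\eta_K)\log t_K\}.
\end{aligned} \tag{11}
$$

Let $X_k=Z_k-\log(t_k)W^{\rm mm}$. It suffices to show $\|X_K\|\le R$, so suppose otherwise. We have $\|X_0\|=\omega$ and $\|X_{k+1}-X_k\|\le(M+\omega)\bar\eta_K$. Lemma 4 therefore supplies $U,k_0,k_1$. Below, $k$ ranges over $[k_0,k_1)$ and $\Lambda=\log(t_{k_1}/t_{k_0})$.

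By (1), Lemma 4(b) and $MB\le\delta R/2$,

$$
\langle A_{jvw},U\rangle>0\quad\Longrightarrow\quad\frac{q_{jw}(W_k)}{q_{jv}(W_k)}\le Q^{-1}\,t_k^{-\langle A_{jvw},W^{\rm mm}\rangle}. \tag{12}
$$

Expand

$$
\langle U,Z_{k_1}-Z_{k_0}\rangle=\sum_k\sum_{(j,z,v)}\eta_k\,\xi_{k,(j,z)}\,q_{jv}(W_k)\,\langle A_{jzv},U\rangle=I_+-I_- ,
$$

where $I_+$ collects the positive terms and $-I_-$ the negative terms. Lemma 4(a) reads

$$
\delta R\le I_+-I_--\langle U,W^{\rm mm}\rangle\Lambda. \tag{13}
$$

Set $\sigma=1$ if $U\in\mathcal F^\perp$, and $\sigma=0$ otherwise.

**Positive terms.** Every triple contributing to $I_+$ has $\langle A_{jzv},W^{\rm mm}\rangle\ge\sigma$. Indeed, when $\sigma=1$ it must have $v\notin\bar{\mathcal S}_j$. So (12) gives

$$
I_+\le\frac{MV}{Q}\sum_k\eta_kt_k^{-\sigma}. \tag{14}
$$

Moreover,

$$
\sum_k\eta_k/t_k\le(1+\bar\eta_K)\sum_k\eta_k/t_{k+1}\le(1+\bar\eta_K)\log t_K.
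$$

Thus $I_+\le1$ when $\sigma=1$. If in addition $\langle U,W^{\rm mm}\rangle\ge0$, then (13) already contradicts (11).

**Negative terms.** In every remaining case, Lemma 1(b) or (c) provides a triple with

$$
\langle A_{jzv},U\rangle<0,\qquad\langle A_{jzv},W^{\rm mm}\rangle=\sigma.
$$

Let $T=\{w:\langle A_{jzw},U\rangle<0\}$, which contains $v$. For $w\notin T$, (1) gives $\langle A_{jvw},U\rangle>0$ and $\langle A_{jvw},W^{\rm mm}\rangle\ge-\sigma$. By (12), $q_{jw}(W_k)\le q_{jv}(W_k)\,t_k^\sigma/Q$. Summing over $w\notin T$ and rearranging,

$$
\sum_{w\in T}q_{jw}(W_k)\ge f_k:=\frac{Q}{Q+Vt_k^\sigma}.
$$

Each $w\in T$ has $\langle A_{jzw},U\rangle\le-\delta$, by Lemma 4(b). Hence $I_-\ge\delta\sum_k\eta_k\xi_{k,(j,z)}f_k$.

The sequence $f_k\in(0,1)$ is nonincreasing. By (5), all partial sums of $\eta_k(\xi_{k,(j,z)}-1/g)$ starting at $k_0$ are at least $-1$. Summation by parts gives

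$$
I_-\ge2\Theta-1,\qquad\Theta:=\frac{\delta}{2g}\sum_k\eta_kf_k. \tag{15}
$$

**Comparison.** First, $I_+\le\Theta+1$. This is already known for $\sigma=1$. For $\sigma=0$, it follows from (14), since $f_k\ge1/2$ and $MV/Q\le\delta/(4g)$.

Second, $f_k\ge\Gamma/(\Gamma+t_k)$ and $\delta\Gamma/(2g)\ge\omega$. Therefore

$$
\Theta\ge\omega\sum_k\frac{\eta_k}{\Gamma+t_k}\ge\omega\log\frac{\Gamma+t_{k_1}}{\Gamma+t_{k_0}}\ge\omega\Lambda-\omega\log(1+\Gamma).
$$

Inserting these bounds and (15) into (13) yields

$$
\delta R\le2-\Theta+\omega\Lambda\le2+\omega\log(1+\Gamma).
$$

This contradicts (11) and proves (6).

For general $H$, use the inner product $\langle\cdot,H\cdot\rangle$ and replace each $A_{jvw}$ by $H^{-1}A_{jvw}$. Logit differences and the feasible set (3) are unchanged. Gradients become $H^{-1}\nabla\ell_i$, and the minimum-norm feasible point becomes $W_H^{\rm mm}$. The identities (1) and Lemma 1(a)–(c) hold with the same proofs. They are the only properties of the model used above. ∎

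### A.4 Proofs of Corollary 1 and Theorem 2

**Repeating one pair.** For ambiguous data, fix $j$ with $h_j\ne0$ and distinct $z,z'\in\mathcal S_j$. Put $x_k=\langle A_{jzz'},W_k\rangle$. Since $A_{jzz'}\in\mathcal F$ and $W^{\rm mm}\in\mathcal F^\perp$,

$$
|x_k|\le M\|\mathcal P_{\mathcal F}(W_k)\|,\qquad\big\|\overline{W_k}-\overline{W^{\rm mm}}\big\|\ge\frac{|x_k|}{M\|W_k\|}. \tag{16}
$$

If batch $k$ contains only $(j,z)$, then

$$
x_{k+1}-x_k=\eta_k\|h_j\|^2(1-q_{jz}+q_{jz'})\ge\frac{\eta_k\|h_j\|^2}{1+e^{x_k}}. \tag{17}
$$

Consider $N$ consecutive such steps of size $\eta$, and let $\rho$ be the largest $|x_k|$ among their $N+1$ iterates. Summing (17) gives $2\rho(1+e^\rho)\ge N\eta\|h_j\|^2$. For all large $N$, regardless of the starting point,

$$
\rho\ge\tfrac12\log N. \tag{18}
$$

**Proof of Corollary 1.** The number $g=2N_K\max\{1,\eta\}$ is a cover time up to $K$. For a window shorter than $N_K$, the right side of (5) is negative. A window of $l\ge N_K$ steps contains each pair at least $l/(2N_K)$ times. Theorem 1 now gives the upper bound.

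For the converse, let epoch $r$ present the $n$ training sequences in turn, repeating each $\lceil r^\nu\rceil$ times. Then $N_k=O(k^\nu)$. The pair frequencies tend to $\mu$, because each epoch has exactly these frequencies and occupies a vanishing fraction of the elapsed time.

By the upper bound, $\|W_k\|=O(\log r)$ in epoch $r$. By (18), every late epoch has an iterate with $|x_k|\ge\frac\nu2\log r$. So (16) rules out convergence. ∎

**Proof of Theorem 2.** (i) Combine Theorem 1 and Lemma 2.

(ii) Sufficiency and both upper bounds follow from (i).

For necessity, suppose $\bar\eta_k\ne o(\log t_k)$. Passing to indices where the running maximum is attained, we find $c>0$ and a deterministic infinite set of indices $l$ with

$$
\eta_l=\bar\eta_{l+1}\ge c\log t_{l+1}.
$$

Consider the event that batch $l$ contains only $(j,z)$ if $x_l\le0$, and only $(j,z')$ if $x_l>0$. Its conditional probability is at least $\mu_{\min}^b$. Almost surely, it occurs for infinitely many of these $l$.

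On this event, (17) or its counterpart for $z'$ gives $|x_{l+1}-x_l|\ge\eta_l\|h_j\|^2/2$. By (i), both $\|W_l\|$ and $\|W_{l+1}\|$ are $O(\eta_l)$. Hence (16) rules out convergence to $\overline{W^{\rm mm}}$.

Now let the step size be constant. Choose $c>0$ with $\mu_{\min}^{bc}\ge2^{-1/2}$. The interval $[2^r,2^{r+1})$ contains $\lfloor2^r/N\rfloor$ disjoint blocks of $N=\lfloor cr\rfloor$ steps. The probability that none consists entirely of $(j,z)$ is at most

$$
\exp\big(-2^{-r/2}\lfloor2^r/N\rfloor\big),
$$

which is summable in $r$. Borel–Cantelli and (18) give $\limsup|x_k|/\log\log k\ge1/2$. Both lower bounds follow from (16) and $\|W_k\|\sim\omega\log k$.

(iii) Smoothness gives

$$
\mathrm{CE}(W_{k+1})\le\mathrm{CE}(W_k)-\eta_k\langle\nabla\mathrm{CE}(W_k),G_k\rangle+\tfrac L2\eta_k^2\|G_k\|^2. \tag{19}
$$

In the first case, this is (9) with $\Phi_k=\mathrm{CE}(W_k)$, so Lemma 3 applies.

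For GD with $\eta<2/L$, summing (19) gives $\sum\gamma_k^2<\infty$.

In the third case, $q_j^\star=p_j$, so (4) gives $\|G_k\|\le C'\gamma_k$ for a deterministic $C'$. For $\eta<2/(LC'^2)$, taking expectations in (19) gives $\mathbb E\sum\gamma_k^2<\infty$.

Thus $\gamma_k\to0$ almost surely in the last two cases, and Lemma 1(d) finishes the proof. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

All estimates below hold almost surely. By compactness, the values of $\Psi$ are bounded and uniformly positive definite. Consequently $H_k^{-1}=\Psi(\Sigma_k)^{-1}+O(1/k)$ and $\|W_{k+1}-W_k\|=O(\eta_k)$. With $\beta'=\beta/(1-\beta)$,

$$
G_k=\bar G_k+\beta'(\bar G_k-\bar G_{k-1}). \tag{20}
$$

**Step 1: the gradient decays.** For $k\ge1$, put

$$
Y_k=\eta_k\Psi(\Sigma_k)^{-1}\nabla\mathrm{CE}(W_k),\qquad\Phi_k=\mathrm{CE}(W_k)-\beta'\langle Y_k,\bar G_{k-1}\rangle .
$$

The matrix $Y_k$ is determined before batch $k$ is drawn. Since $1/k=O(\eta_k)$, we have $Y_{k+1}-Y_k=O(\eta_k^2)$, and smoothness gives

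$$
\mathrm{CE}(W_{k+1})\le\mathrm{CE}(W_k)-\langle Y_k,\bar G_k\rangle+O(\eta_k^2).
$$

By (20), $\Phi_{k+1}\le\Phi_k-\langle Y_k,G_k\rangle+O(\eta_k^2)$. This implies (9) with $\zeta_k=\langle Y_k/\eta_k,\nabla\mathrm{CE}(W_k)-G_k\rangle$. Lemma 3 shows that $\Phi_k$ is bounded, $\gamma_k\to0$ and $\mathcal P_{\mathcal F}(W_k)\to W^\star$.

Choose $\theta$ with $\max\{0,1-2\alpha\}<\theta<1-\alpha$. Multiply (9) by $k^{-\theta}$ and sum. The terms involving $\Phi$ stay bounded by summation by parts. The error series converges because $\theta+2\alpha>1$, and the martingale converges because it is bounded in $L^2$. Therefore $\sum k^{-\theta-\alpha}\gamma_k^2<\infty$. As $\theta+\alpha<1$, Cauchy–Schwarz gives

$$
\sum_k\gamma_k\log(k)/k<\infty. \tag{21}
$$

**Step 2: the preconditioner has finite variation along a grid.** Independence within a batch and (4) give

$$
\mathbb E[G_l\otimes G_l\mid\text{past}]=\frac1b\sum_i\mu_i\nabla\ell_i\otimes\nabla\ell_i+\Big(1-\frac1b\Big)\nabla\mathrm{CE}\otimes\nabla\mathrm{CE}=\Sigma^\star+E_l,
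$$

where gradients are evaluated at $W_l$ and $\|E_l\|=O(\gamma_l)$. Hence

$$
\Sigma_k-\Sigma^\star=\Delta_k/k+T_k/k,\qquad T_k=\sum_{l<k}E_l,
$$

for a martingale $\Delta_k$ with bounded increments. The first term tends to zero by the martingale strong law, and the second because $\gamma_l\to0$.

Fix $a\in(1,1/(1-\alpha))$ and set $k_r=\lceil r^a\rceil$. Orthogonality of martingale increments gives

$$
\mathbb E\Big\|\frac{\Delta_{k_{r+1}}}{k_{r+1}}-\frac{\Delta_{k_r}}{k_r}\Big\|=O\Big(\frac{\sqrt{k_{r+1}-k_r}}{k_r}+\frac{k_{r+1}-k_r}{k_r^{3/2}}\Big)=O\big(r^{-(a+1)/2}\big).
$$

This is summable even after multiplication by $\log r$. Also,

$$
\Big\|\frac{T_{k+1}}{k+1}-\frac{T_k}k\Big\|=O\Big(\frac{\gamma_k}{k}+\frac1{k^2}\sum_{l<k}\gamma_l\Big),
$$

which by (21) is summable after multiplication by $\log k$.

Define $\tilde H_l=\Psi(\Sigma_{k_r})$ for $k_r\le l<k_{r+1}$. Since $\Psi$ is Lipschitz, we have shown

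$$
\tilde H_l\to H,\qquad\sum_{l\ge2}\log(l)\,\|\tilde H_l-\tilde H_{l-1}\|<\infty. \tag{22}
$$

In particular, $\log(l)\|\tilde H_{l-1}-H\|\to0$.

The block containing $l$ has length $O(l^{1-1/a})$, and $\Sigma$ changes by $O(1/l)$ per step. So $\|H_l-\tilde H_l\|=O(l^{-1/a})$. Because $\alpha+1/a>1$,

$$
\sum_l\eta_l\|H_l-\tilde H_l\|<\infty. \tag{23}
$$

**Step 3: reduction to Theorem 1.** Let $Z_k=-H^{-1}\sum_{l<k}\eta_lG_l$. By (20) and monotonicity of $\eta_l$, the sums $\sum_{l<k}\eta_l(G_l-\bar G_l)$ are bounded. Using $\eta_l\bar G_l=H_l(W_l-W_{l+1})$ and (23), we get

$$
H(Z_k-W_k)=\sum_{1\le l<k}(\tilde H_l-H)(W_{l+1}-W_l)+O(1).
$$

Summation by parts gives

$$
\|W_k-Z_k\|=O\Big(1+\|\tilde H_{k-1}-H\|\,\|W_k\|+\sum_{2\le l<k}\|\tilde H_l-\tilde H_{l-1}\|\,\|W_l\|\Big). \tag{24}
$$

Write $w_K=\max_{k\le K}\|W_k\|$ and $B_K=\max_{k\le K}\|W_k-Z_k\|$. By (22) and (24), for every $\varepsilon>0$ there is a finite $C_\varepsilon$ with $B_K\le C_\varepsilon+\varepsilon w_K$ for all $K$. Theorem 1 and Lemma 2 give $w_K=O(B_K+\log K)$. Taking $\varepsilon$ small shows $w_K=O(\log K)$.

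Substituting this into (24) and using (22) gives $B_K=O(1)$. A second application of Theorem 1 yields

$$
W_k=\log(t_k)\,W_H^{\rm mm}+O(\log\log k).
$$

Finally, $\log t_k=(1-\alpha)\log k+O(1)$, which proves Theorem 3. ∎

**Proof of Corollary 2.** AdaGrad is (7) with $\alpha=1/2$, $\beta=0$ and

$$
H_k=\Big(\operatorname{diag}\Sigma_{k+1}+\frac{\epsilon}{k+1}I\Big)^{1/2}.
$$

Given the past and a sampled context $j$, entry $(v,c)$ of a single-token gradient has variance $p_{jv}(1-p_{jv})h_{jc}^2$. By the law of total variance, $\mathbb E[(G_k)_{vc}^2\mid\text{past}]\ge s_{vc}/b$. The martingale strong law then shows that the corresponding diagonal entry of $\Sigma_k$ eventually exceeds $s_{vc}/(2b)$.

Thus (8) holds for the Lipschitz map $\Psi$ whose value is diagonal with entries $\max\{\Sigma_{vc,vc},\,s_{vc}/(2b)\}^{1/2}$. Since $q_j^\star=p_j$, the diagonal of $\Sigma^\star$ is $s/b$. Hence $H=\operatorname{diag}(\sqrt{s_{vc}/b})$ and $W_H^{\rm mm}=W^{\rm ada}$. Theorem 3 gives the claim. ∎
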